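\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{definition}{Definition}[section]
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\R}{\mathbb R}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\codim}{\operatorname{codim}}

\title{Sliding groups and sliding subgroups of mechanical systems\\ on Lie groups: a classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which covering groups of a connected Lie group $G$ can serve as a smooth sliding surface for a fully actuated mechanical system on $G$. Such surfaces, called sliding groups, include the usual graphs of kinematic control laws. We prove that every covering group occurs, with almost globally stable sliding dynamics, except the double cover $\mathcal S^3\to SO(3)$ and the nontrivial finite covers of the circle, which never occur. A covering group occurs as a subgroup of the state space, for some Lie group structure on the latter, exactly when the kernel of the covering is torsion-free. The distinction affects convergence. If $\pi_1(G)$ has torsion and $G$ is not $SO(3)$, the sliding motions that miss the stable target fill a set of codimension three on a suitable sliding group, but of codimension at most one on every sliding subgroup. A static discontinuous law reaches the constructed surfaces in fixed time from outside a closed null set, under bounded matched disturbances. The design is given in closed form on $SE(3)$.
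\end{abstract}

\noindent\textbf{Keywords:} Geometric control; Lie groups; Covering groups; Sliding subgroups.

\section{Introduction}

A sliding mode controller confines the state to a prescribed surface, on which the motion is unaffected by matched disturbances \citep{utkin}. For a fully actuated mechanical system, the surface is normally a graph: it assigns one velocity to each configuration. When the configuration space is a Lie group $G$, \citet{et23} showed that the graph of a kinematic control law is a subgroup of the state space $TG$ under a suitable product, and they proposed this property as the guarantee that a sliding mode exists.

The existence of a sliding mode is a local matter, however, and does not require a graph. A surface could assign several velocities to each configuration, and its sheets could be exchanged along loops in $G$. It would then be a covering group of $G$, and the velocity would record which sheet the system is on. For example, one may hope to place the unit quaternions inside the physical state space of a rigid body, so that their sign needs no memory. Two questions follow. Which covering groups of $G$ are sliding surfaces with stable sliding dynamics? Is anything lost by requiring the surface to be a subgroup of $TG$?

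We answer both for every connected Lie group. The hope just described fails for a rotating body, by the Borsuk--Ulam theorem, but $SO(3)$ is the only connected Lie group whose universal cover is not a sliding surface. On $SE(3)$, and for two or more rotating bodies, the universal cover gives a sliding surface that is not a subgroup under any Lie group structure, and whose set of nonconvergent motions has lower dimension than that of any sliding subgroup.

\subsection{Related work}

Sliding subgroups were proposed as a design principle on $SO(3)$ by \citet{gomez}. Their product is not associative \citep{castanos}. An associative product for general $G$ was given by \citet{et23} and used for systems with symmetries by \citet{et25}. \citet{castanos} develops sliding motions and the regular form on manifolds. The smooth first-order sliding surfaces on Lie groups in these works are graphs.

Continuous feedback cannot stabilize an attitude globally \citep{bhat}, and almost global designs are commonly built from Morse functions \citep{koditschek}. The sign ambiguity of quaternions has been handled by a discontinuous sliding variable \citep{lopez} or by a hybrid memory state \citep{mayhew11,mayhew13,kussaba}. One switching rule of \citet{mayhew11} already involves the velocity. Hybrid designs achieve robust global convergence, which we do not claim. Our subject is what smooth surfaces in the physical state space can do.

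In topology, embeddings of finite coverings into trivial bundles were studied by \citet{hansen}, \citet{prevot} and \citet{petersen}. For coverings of closed orientable $n$-manifolds and fibre $\R^n$, an embedding is known to exist for even $n>2$ and for the two-torus; see \citet{melikhov}, who also describes the double point obstruction. Those results place no condition on the fibre coordinate. Here that coordinate is the velocity, so one map must both separate the sheets and stabilize the target. We obtain such a map by adapting the cancellation of double points of \citet{whitney} so that it preserves a Lyapunov function.

\subsection{Contributions}

For a connected Lie group $G$, and for smooth sliding surfaces that cover $G$: (1) we show that every covering group is a sliding surface with almost globally stable dynamics, apart from $\mathcal S^3\to SO(3)$ and the nontrivial finite covers of the circle, and that it can be a subgroup exactly when the kernel is torsion-free (Theorem~\ref{thm:class}); (2) we find the best codimension of the set of nonconvergent sliding motions, with and without the subgroup requirement (Theorem~\ref{thm:codim}); and (3) we design a static law that reaches the constructed surfaces in fixed time from outside a closed null set, and achieves tracking from almost every state for each matched disturbance signal within a known bound (Theorems~\ref{thm:reach} and~\ref{thm:track}).

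\subsection{Organization}

Section~\ref{sec:sys} fixes the model and describes the coverings of $G$. Section~\ref{sec:groups} constructs and classifies the sliding groups. Section~\ref{sec:control} gives the controller, which Section~\ref{sec:pose} applies to the pose of a rigid body. Section~\ref{sec:concl} concludes. A general position lemma is proved in Appendix~\ref{app}.

\section{Mechanical systems on Lie groups and their coverings}\label{sec:sys}

This section introduces the coordinates used throughout. Let $G$ be a connected Lie group of dimension $n\ge1$, and let $\pr:TG\to G$ be the projection. Let $p:K\to G$ be a covering homomorphism with $K$ connected. Its kernel $\Gamma$ is discrete and central, and $\Gamma\cong\pi_1(G)/\pi_1(K)$. All group identities are written $e$.

By the Cartan--Malcev--Iwasawa theorem, $G$ is diffeomorphic to the product of a maximal compact subgroup $C$ and a Euclidean space. The connected group $p^{-1}(C)$ has a bi-invariant metric, so it is the direct product of a compact connected group $K_0$ and a vector group \citep[Lemma~7.5]{milnor}. Hence, as a manifold with an action of $\Gamma$,
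\begin{equation}\label{eq:split}
K=K_0\times\R^m,\qquad z(a,x)=(z_0a,\;x+\ell_z),
\end{equation}
where $z\mapsto(z_0,\ell_z)$ embeds $\Gamma$ as a discrete central subgroup of the direct product $K_0\times\R^m$. Only finitely many $z$ have $\ell_z$ in a given bounded set. In particular, $\Gamma_0=\{z:\ell_z=0\}$ is a finite central subgroup of $K_0$.

A left-invariant frame on $K_0$ and the standard frame on $\R^m$ form a $\Gamma$-invariant frame on $K$, which descends to $G$. We declare it orthonormal and write all tangent vectors in it. Thus $TG=G\times\R^n$, and a vector field on $K$ is a smooth map $X:K\to\R^n$.

Consider a fully actuated mechanical system on $G$ and a twice differentiable reference. As in \citet{et23}, let $g$ be the configuration error, obtained by multiplying the configuration on the left by the inverse of the reference. After the known forces and reference terms are compensated, the error dynamics in our frame is
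\begin{equation}\label{eq:sys}
\dot g=v,\qquad \dot v=u+\delta(t),\qquad |\delta(t)|\le\bar\delta ,
\end{equation}
with control $u\in\R^n$ and measurable disturbance $\delta$. Tracking means $(g,v)\to(e,0)$.

\section{Sliding Groups and Sliding Subgroups}\label{sec:groups}

In this section we reduce the design of a surface to that of a vector field on $K$. We construct the field separately for noncompact and compact $K$, and then give the classification.

\subsection{Multivalued kinematic control}

Let $H\subset TG$ be an $n$-dimensional submanifold. At each point of $H$ there is a unique value of $u+\delta$ that makes \eqref{eq:sys} tangent to $H$ if and only if $H$ is transverse to the fibres of $\pr$. The resulting vector field on $H$ is the \emph{sliding dynamics}.

\begin{definition}[Sliding group]\label{def:group}
A \emph{sliding group} is a connected embedded submanifold $H\subset TG$, closed as a subset and containing $(e,0)$, such that $\pr|_H$ is a smooth covering of $G$. It \emph{realizes} $p$ if the coverings $\pr|_H$ and $p$ are isomorphic. It is a \emph{sliding subgroup} if it is a subgroup for some Lie group structure on the manifold $TG$.

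The \emph{exceptional set} $E\subset H$ consists of the points whose sliding motion does not converge to $(e,0)$. We call $H$ \emph{stabilizing} if $(e,0)$ is locally exponentially stable on $H$ and $E$ has measure zero.
\end{definition}

For a closed connected surface transverse to the fibres, the covering condition says that $H$ carries a Lie group structure for which $\pr|_H$ is a homomorphism. It holds automatically if the velocities in $H$ are bounded over compact subsets of $G$, because $\pr|_H$ is then a proper local diffeomorphism.

For a vector field $X$ on $K$ and $z\in\Gamma\setminus\{e\}$, put
\[
H_X=\{(p(k),X(k)):k\in K\},\qquad D_z(k)=X(zk)-X(k).
\]
A \emph{collision} of $X$ is an unordered pair $\{k,zk\}$ with $D_z(k)=0$. All the fields that we construct have the form
\begin{equation}\label{eq:cascade}
X(a,x)=\big(X_0(a),\,-x+h(a)\big),\qquad X_0(e)=0,\quad h(e)=0,
\end{equation}
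where the second component is absent when $K$ is compact.

\begin{lem}[Fields without collisions]\label{lem:field}
Every sliding group that realizes $p$ equals $H_X$ for a field $X$ without collisions, and its sliding dynamics is $\dot k=X(k)$. Conversely, if a field \eqref{eq:cascade} has no collisions, then $H_X$ is a sliding group that realizes $p$, and there are $\mu,L>0$ such that
\begin{equation}\label{eq:bounds}
|D_z(k)|\ge\mu,\qquad |\mathrm dD_z(k)v|\le L\big(1+|v-X(k)|\big)
\end{equation}
for all $z\ne e$, $k\in K$ and $v\in\R^n$.
\end{lem}

\begin{proof}
An isomorphism of coverings $K\to H$ has the form $k\mapsto(p(k),X(k))$, and its injectivity means that there are no collisions. On $H$, the equation $\dot g=v$ reads $\dot k=X(k)$.

Conversely, this map is an injective immersion when $X$ has no collisions. For a field \eqref{eq:cascade},
\begin{equation}\label{eq:D}
D_z(a,x)=\big(X_0(z_0a)-X_0(a),\;h(z_0a)-h(a)-\ell_z\big).
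\end{equation}
Thus $|D_z|\ge|\ell_z|-2\max|h|$. It follows that the preimage of a compact subset of $TG$ lies in finitely many $\Gamma$-translates of a compact subset of $K$. The map is therefore proper, and so is a closed embedding. Each $D_z$ is a nowhere zero function on the compact group $K_0$, and all but finitely many have norm at least one. This gives $\mu$. The derivatives of \eqref{eq:D} are bounded uniformly in $z$ and involve only the $K_0$-component of $v$, whose norm is at most $|v-X(k)|+\max|X_0|$. This gives $L$.
\end{proof}

Let $V$ be a Morse function on $K_0$ whose only local minimum is $e$. Such functions exist \citep{morse}. Write $\alpha=\operatorname{grad}V$. A \emph{descent field} for $V$ is a field $X_0$ that equals $-\alpha$ near the critical points and satisfies $\langle\alpha,X_0\rangle<0$ at all noncritical points. Its equilibria are the critical points, they are hyperbolic, and every trajectory converges to one of them. The stable manifold of a critical point of index $j$ has codimension $j$. Hence $e$ is locally exponentially stable and attracts all points outside finitely many submanifolds of positive codimension.

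\begin{definition}[Regular pair]\label{def:regular}
A function $V$ as above and a descent field $X_0$ for it form a \emph{regular pair} if the following hold for the action of $\Gamma_0$ on $K_0$.
\begin{enumerate}
\item[(i)] No orbit contains two critical points of $V$.
\item[(ii)] For each $z\ne e$, the closed set
\[
\Sigma_z=\{a:\ (1-t)\alpha(a)+t\alpha(za)=0\text{ for some }t\in[0,1]\}
\]
lies in the smooth image of a one-dimensional manifold.
\item[(iii)] For each $z\neq e$, the zeros of $a\mapsto X_0(za)-X_0(a)$ are nondegenerate. No orbit contains two different collisions of $X_0$.
\end{enumerate}
\end{definition}

A regular pair has finitely many collisions. By Lemma~\ref{lem:generic} in Appendix~\ref{app}, every $V$ belongs to a regular pair after an arbitrarily small perturbation. Such a perturbation preserves the number of critical points of each index.

\subsection{Noncompact covering groups}

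A Euclidean factor leaves room to separate the sheets without changing the dynamics on $K_0$.

\begin{lem}[Separation along a Euclidean factor]\label{lem:noncompact}
Let $m\ge1$ and let $(V,X_0)$ be a regular pair. There is a map $h$ for which \eqref{eq:cascade} defines a stabilizing sliding group with $E=E_0\times\R^m$, where $E_0$ is the complement of the basin of $e$ for $X_0$. If $\Gamma_0$ is trivial, one may take $h=0$.
\end{lem}

\begin{proof}
Choose a smooth $h:K_0\to\R^m$ with $h(e)=0$ that is injective on the finite set of points belonging to collisions of $X_0$. If there are none, take $h=0$. Scale $h$ so that $2\max|h|<|\ell_z|$ for all $z\notin\Gamma_0$. For these $z$, the second component of \eqref{eq:D} never vanishes. For $z\in\Gamma_0\setminus\{e\}$, it is nonzero wherever the first component vanishes. So Lemma~\ref{lem:field} applies. The linearization at $(e,0)$ is block triangular and Hurwitz, and $a(t)\to e$ implies $x(t)\to0$.
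\end{proof}

\subsection{Compact covering groups}

In this subsection $K=K_0$, $\Gamma=\Gamma_0$ and $X=X_0$. There is no spare direction, and collisions must be removed in pairs. The \emph{sign} of a nondegenerate zero of $D_z$ is the sign of $\det\mathrm dD_z$ there.

\begin{lem}[Pairing of collisions]\label{lem:pair}
Let $K$ have rank at least two and let $(V,X)$ be a regular pair. If $D_z$ has a zero, then it has two zeros of opposite signs in different $\Gamma$-orbits.
\end{lem}

\begin{proof}
The map $D_z:K\to\R^n$ is homotopic to a nonzero constant, so the signs of its zeros add up to zero. Hence both signs occur. If $z^2\ne e$, different zeros define different collisions, and these lie in different orbits by Definition~\ref{def:regular}(iii).

Let $z^2=e$. Then $D_z(zk)=-D_z(k)$, and the zeros come in pairs $\{k,zk\}$, with different pairs in different orbits. Maps with this symmetry are the sections of the rank-$n$ vector bundle
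\[
(K\times\R^n)/\big((k,v)\sim(zk,-v)\big)
\]
over the closed $n$-manifold $K/\{e,z\}$. The parity of the number of zeros is the same for all transverse sections.

We show that this parity is even. A maximal torus of $K$ contains two circle subgroups with trivial intersection, so some circle subgroup $S$ does not contain $z$. Since $z$ is central, it acts freely on $K/S$, which has dimension $n-1$. A generic section of the corresponding rank-$n$ bundle over $(K/S)/\{e,z\}$ has no zeros. Its pullback is a nowhere zero section over $K/\{e,z\}$.

There are therefore at least two pairs. Take a positive and a negative zero. If they form one pair, then any zero of another pair has sign opposite to one of them.
\end{proof}

\begin{lem}[Cancellation with a fixed Lyapunov function]\label{lem:cancel}
Let $n\ge3$ and let $(V,X)$ be a regular pair. Suppose that $k_0,k_1$ are zeros of $D_z$ of opposite signs in different orbits. Then there is a regular pair $(V,X')$ with two fewer collisions.
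\end{lem}

\begin{proof}
We contract the two colliding sheets towards a velocity that decreases $V$ on both, and separate them there.

\emph{An arc.} Neither $k_i$ nor $zk_i$ is critical. Otherwise $X$ would vanish at both and both would be critical, contrary to Definition~\ref{def:regular}(i). The vector $X(k_i)=X(zk_i)$ has negative inner product with $\alpha(k_i)$ and with $\alpha(zk_i)$, so $k_i\notin\Sigma_z$. Since $n\ge3$, general position gives a smooth arc $\gamma$ from $k_0$ to $k_1$ that is embedded in $G$ by $p$, avoids $\Sigma_z$, and avoids the finitely many orbits containing other collisions.

\emph{A common descent velocity.} For $k$ near $\gamma$ and a constant $\xi\in\R^n$, set
\[
c(k)=\xi-\frac{\alpha(k)}{|\alpha(k)|}-\frac{\alpha(zk)}{|\alpha(zk)|}.
\]
For $y\in\{e,z\}$, let $I_y(k)$ be the closed segment from $c(k)$ to $X(yk)$. We choose $\xi$ so that, for all $k\in\gamma$,
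\begin{equation}\label{eq:segment}
\langle\alpha(yk),\cdot\rangle<0\ \text{ on }I_y(k),\qquad
X(wk)\notin I_y(k)\ \text{ for all }w\in\Gamma\setminus\{e,z\}.
\end{equation}
The two unit vectors in $c(k)$ are never opposite on $\gamma$, so the first condition holds for all small $\xi$. On $\gamma$ we have $X(wk)\ne X(yk)$. Thus the second condition can fail only if
\[
c(k)=X(wk)+\tau\big(X(wk)-X(yk)\big)\quad\text{for some }k\in\gamma,\ \tau\ge0 .
\]
This confines $\xi$ to finitely many smooth images of a two-dimensional set, which have measure zero in $\R^n$. Take a small $\xi$ outside them.

By compactness, $\gamma$ has a neighborhood $B$, diffeomorphic to a closed ball, such that $p|_B$ is injective, \eqref{eq:segment} holds on $B$, and $\Gamma B$ contains only the two given collisions. Let $B'\subset\operatorname{int}B$ be a smaller closed ball with $\gamma$ in its interior.

\emph{The new field.} The only zeros of $D_z$ in $B$ are $k_0$ and $k_1$, so $D_z/|D_z|$ has degree zero on $\partial B'$. By Hopf's degree theorem, there is a smooth nowhere zero map $D':B\to\R^n$ that equals $D_z$ outside $B'$. Let $\sigma:B\to[\epsilon,1]$ be smooth, equal to $\epsilon>0$ on $B'$ and to $1$ near $\partial B$. For $k\in B$ define
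\[
X'(k)=c(k)+\sigma(k)\big(X(k)-c(k)\big),\qquad X'(zk)=X'(k)+\sigma(k)D'(k),
\]
and put $X'=X$ outside the disjoint sets $B$ and $zB$. The field $X'$ is smooth, and $X'(zk)\ne X'(k)$ for $k\in B$.

For $k\in B\setminus B'$ and $y\in\{e,z\}$, we have $X'(yk)\in I_y(k)$. For $k\in B'$, both values $X'(yk)$ tend uniformly to $c(k)$ as $\epsilon\to0$. So for small $\epsilon$, \eqref{eq:segment} gives $\langle\alpha(yk),X'(yk)\rangle<0$ and $X'(yk)\ne X(wk)$ throughout $B$. Hence $X'$ is a descent field with no collision in $\Gamma B$. It agrees with $X$ near all the remaining collisions, so the new pair is regular.
\end{proof}

Dimension two is too small for this argument, and we use an explicit field. Its two scales play the role of the successive coverings in \citet{petersen}.

\begin{lem}[The two-torus]\label{lem:torus}
If $K$ is a two-torus, then $p$ is realized by a stabilizing sliding group.
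\end{lem}

\begin{proof}
In angles $(\theta_1,\theta_2)$ on $K$, and with $0<\epsilon'\le\epsilon<1$, let
\[
X=(-\sin\theta_1,\;1-\cos\theta_1)+\big(\epsilon'(1-\cos\theta_2),\;-\epsilon\sin\theta_2\big).
\]
An element of the finite group $\Gamma$ that shifts $\theta_1$ changes the first term by an amount bounded away from zero, and the second by at most $2\epsilon$. An element that shifts only $\theta_2$ fixes the first term and changes the second. Thus we may fix $\epsilon$ so small that there are no collisions for any such $\epsilon'$.

At $\epsilon'=0$, the nonwandering set consists of a sink $(0,0)$, a saddle $(0,\pi)$ and the repelling periodic orbit $\theta_1=\pi$, all hyperbolic. The unstable separatrices of the saddle lie in $\theta_1=0$ and end at the sink. This field is Morse--Smale, so every $C^1$-close field is topologically equivalent to it \citep{peixoto}. For small $\epsilon'>0$ the origin is still a hyperbolic sink, and $E$ consists of four orbits: the periodic orbit, the saddle and its two stable separatrices.
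\end{proof}

\subsection{Classification}

\begin{thm}[Sliding groups and sliding subgroups]\label{thm:class}
Let $p:K\to G$ be a covering homomorphism of connected Lie groups with kernel $\Gamma$.
\begin{enumerate}
\item[(i)] A sliding group realizing $p$ exists if and only if $p$ is neither $\mathcal S^3\to SO(3)$ nor a finite covering of the circle of degree at least two.
\item[(ii)] A sliding subgroup realizing $p$ exists if and only if $\Gamma$ is torsion-free.
\end{enumerate}
In both cases it can be chosen stabilizing and defined by a field \eqref{eq:cascade}. In (ii), the product on $TG$ can be chosen so that $\pr$ is a homomorphism.
\end{thm}

\begin{proof}
(i) By the Borsuk--Ulam theorem, every field $X:\mathcal S^3\to\R^3$ has a point with $X(-q)=X(q)$. On the circle, $D_z$ is a real function of mean zero, so it vanishes somewhere. Lemma~\ref{lem:field} excludes these coverings.

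Consider any other covering. If $K$ is noncompact, use Lemma~\ref{lem:noncompact}. If $K$ is compact and $\Gamma$ is trivial, use any descent field. Now let $K$ be compact and $\Gamma$ nontrivial. The compact connected groups of rank one are the circle, $\mathcal S^3$ and $SO(3)$. The first two have been excluded, and the third has trivial center. So $K$ has rank at least two. If $n=2$, use Lemma~\ref{lem:torus}. If $n\ge3$, start from a regular pair and apply Lemmas~\ref{lem:pair} and~\ref{lem:cancel} until no collision remains. The result is a descent field for the same $V$, and Lemma~\ref{lem:field} applies.

(ii) Suppose that $H$ realizes $p$ and is a subgroup for a Lie group structure on $TG$. Since $H$ is closed, $M=TG/H$ is a manifold and $TG\to M$ is a fibre bundle with connected fibre $H$. The map $\pr$ is a homotopy equivalence. Hence $\pi_j(H)\to\pi_j(TG)$ is bijective for $j\ge2$, and injective with cokernel $\Gamma$ for $j=1$. The exact homotopy sequence gives $\pi_1(M)\cong\Gamma$ and $\pi_j(M)=0$ for $j\ge2$. A finite-dimensional aspherical complex has torsion-free fundamental group \citep[Proposition~2.45]{hatcher}.

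Conversely, let $\Gamma$ be torsion-free, so that $\Gamma_0$ is trivial. Take a descent field $X_0$ and $h=0$. The second component of \eqref{eq:D} is then $-\ell_z\neq0$, so $H_X$ is a stabilizing sliding group. It remains to find the product. Define
\begin{equation}\label{eq:Phi}
\Phi:K\times\R^n\to TG,\qquad \Phi(k,s)=\big(p(k),X(k)+s\big).
\end{equation}
The splitting \eqref{eq:split} can be chosen so that $z_0=e$ for all $z$ only in special cases, so we first straighten the $K_0$-component of the velocity. Write $v=(v',v'')\in\R^{n-m}\times\R^m$. Choose $\varepsilon>0$ with $2\varepsilon<|\ell_z|$ for all $z\ne e$, and a smooth $\chi:\R^m\to\R$ with $\chi(0)=1$ that vanishes outside the ball of radius $\varepsilon$. The locally finite sum
\[
F(g,v'')=\sum_{(a,x)\in p^{-1}(g)}\chi(v''+x)\,X_0(a)
\]
is smooth and satisfies $F(p(a,x),-x)=X_0(a)$. Hence
\[
(g,v',v'')\mapsto\big(g,\;v'-F(g,v''),\;v''\big)
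\]
is a fibre-preserving diffeomorphism of $TG$ that carries $H_X$ onto $H_Y$, where $Y(a,x)=(0,-x)$. It suffices to find the product for $H_Y$ and pull it back.

For $Y$ we have $D_z=(0,-\ell_z)$. The map \eqref{eq:Phi}, with $Y$ in place of $X$, is a surjective local diffeomorphism whose fibres are the cosets of
\[
N=\{(z,(0,\ell_z)):z\in\Gamma\}.
\]
This is a discrete central subgroup of the direct product of the Lie groups $K$ and $\R^n$. Thus $TG\cong(K\times\R^n)/N$ is a Lie group, $\pr$ is a homomorphism, and $H_Y$ is the image of the subgroup $K\times\{0\}$.
\end{proof}

\begin{rem}[The product on the state space]
For $\Gamma=\{e\}$, the map \eqref{eq:Phi} is a diffeomorphism for every $X$. Transporting the direct product by it, in body velocities, gives the product of \citet{et23}. The last step of the proof extends their construction to coverings. Sliding groups with torsion in $\Gamma$ are subgroups for no Lie group structure at all, yet Section~\ref{sec:control} shows that they carry ordinary sliding modes.
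\end{rem}

\begin{rem}[The covering condition]
The condition on $\pr|_H$ cannot be dropped. In unit quaternions $q=(q_0,\vec q\,)$, the modified Rodrigues surface $\omega=-\vec q/(1+q_0)$, $q_0\ne-1$, is a closed copy of $\R^3$ in $TSO(3)$ transverse to the fibres \citep[cf.][]{crassidis}. Its velocities are unbounded near the target attitude, and it is not a covering. Discontinuous surfaces, such as those defined by the principal logarithm, are also outside Definition~\ref{def:group}.
\end{rem}

\subsection{Size of the exceptional set}

Write $\codim E=n-\dim E$, where $\dim$ is the Hausdorff dimension, and put $\codim\emptyset=\infty$. The following bound is a form of the classical obstruction that a basin of attraction is contractible.

\begin{lem}[A topological bound]\label{lem:lower}
Let $(e,0)$ be asymptotically stable on a sliding group that realizes $p$. If $\pi_j(K)\ne0$ for some $1\le j\le n$, then $\codim E\le j$.
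\end{lem}

\begin{proof}
Regard $E$ as a subset of $K$ and suppose that $\codim E>j$. Let $\phi:\mathcal S^j\to K$ be smooth. The translate $k\phi(\mathcal S^j)$ meets $E$ only if $k$ is in the image of $E\times\mathcal S^j$ under the smooth map $(k',y)\mapsto k'\phi(y)^{-1}$. That image is empty or has dimension less than $n$. So some translate lies in the basin of $e$, and the flow carries this compact set into a coordinate ball in finite time. Since $K$ is connected, $\phi$ is null-homotopic. Hence $\pi_j(K)=0$.
\end{proof}

\begin{thm}[Optimal exceptional sets]\label{thm:codim}
Let $G$ be a connected Lie group with maximal compact subgroup $C$. The largest value of $\codim E$ among stabilizing sliding groups, and among stabilizing sliding subgroups, is as follows.
\begin{center}\upshape
\begin{tabular}{llcc}
\hline
Case & Examples & Groups & Subgroups\\
\hline
$C$ abelian & tori, $SE(2)$ & $\infty$ & $\infty$\\
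$C$ nonabelian, $\pi_1(G)$ torsion-free & $SU(2)$, $U(2)$ & $3$ & $3$\\
$\pi_1(G)$ has torsion, $G\not\cong SO(3)$ & $SE(3)$, $SO(4)$, $SO(3)^2$ & $3$ & $1$\\
$G\cong SO(3)$ & & $1$ & $1$\\
\hline
\end{tabular}
\end{center}
\end{thm}

\begin{proof}
We use two classical facts: $\pi_2=0$ for every Lie group, and $\pi_3\cong\mathbb Z$ for every compact simple Lie group.

\emph{Upper bounds.} If $C$ is nonabelian, then $\pi_3(K)\cong\pi_3(C)\ne0$ for every covering group, and Lemma~\ref{lem:lower} gives $\codim E\le3$. This covers the last three rows, since $\pi_1$ of a torus is torsion-free. For a sliding subgroup, $\pi_1(G)/\pi_1(K)$ is torsion-free by Theorem~\ref{thm:class}(ii). So $\pi_1(K)$ contains the torsion of $\pi_1(G)$, and $\codim E\le1$ in the last two rows. For $G=SO(3)$, Theorem~\ref{thm:class}(i) forces $K=G$, which gives the same bound for all sliding groups.

\emph{Attainment.} The trivial covering, with a descent field and $h=0$, gives a sliding subgroup with $\codim E\ge1$. This attains the entries equal to one.

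For the other entries, let $K$ be the universal cover, so that $\Gamma\cong\pi_1(G)$ and $K_0$ is simply connected. If $C$ is abelian, then $K_0$ is a point and $E$ is empty. Otherwise $K_0$ is $2$-connected, and is either $\mathcal S^3$ or of dimension at least six. It has a Morse function with one local minimum and no critical point of index one or two. On $\mathcal S^3$, take a height function. In dimension at least six, use \citet[Theorem~6.1]{smale}: a closed simply connected manifold has a Morse function whose number of critical points of index $j$ is the rank of $H_j$ plus the least numbers of generators of the torsion subgroups of $H_j$ and $H_{j-1}$.

Translate the minimum to $e$ and use this function in the proof of Theorem~\ref{thm:class}. The field $X_0$ obtained is a descent field for a Morse function with the same indices, so $\codim E\ge3$. When $\pi_1(G)$ is torsion-free, the construction gives a sliding subgroup.
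\end{proof}

\section{Sliding Mode Control on a Sliding Group}\label{sec:control}

In this section we enforce a sliding mode on $H_X$ by feedback of $(g,v)$ alone. Throughout, $X$ is a field \eqref{eq:cascade} without collisions, and $\mu,L$ are the constants in \eqref{eq:bounds}.

\subsection{Reaching law}

Given $(g,v)$, choose $k\in p^{-1}(g)$ to minimize $|v-X(k)|$, and put $s=v-X(k)$. The minimum exists by \eqref{eq:D}. The \emph{wall} $W\subset TG$ is the set of states where the minimizer is not unique. Off the wall, let
\begin{equation}\label{eq:law}
u=\mathrm dX(k)v-\beta(1+|s|^2)s-\rho\frac{s}{|s|},\qquad
\rho>\bar\delta,\quad \beta>\frac{3L}{\mu^2}+\frac{2\bar\delta}{\mu}.
\end{equation}
The cubic term is the usual device for fixed-time convergence \citep{polyakov}. Here it also prevents a change of the nearest sheet. Solutions are understood in the sense of Filippov.

\begin{thm}[Reaching controller]\label{thm:reach}
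The wall is closed and has measure zero, and $|s|\ge\mu/2$ on it. For every initial state outside $W$ and every disturbance with $|\delta|\le\bar\delta$, the closed loop \eqref{eq:sys}, \eqref{eq:law} has a unique forward solution. It never meets $W$, and it lies on $H_X$ for all
\[
t\ge t_r=\frac{\pi}{2\sqrt{2\beta(\rho-\bar\delta)}} .
\]
\end{thm}

\begin{proof}
On $K\times\R^n$ define
\[
\varphi_z(k,s)=|s-D_z(k)|^2-|s|^2,\qquad \Omega=\{\varphi_z>0\text{ for all }z\ne e\}.
\]
Locally only finitely many of these inequalities can fail, so $\Omega$ is open. The map $\Phi$ in \eqref{eq:Phi} takes $\Omega$ diffeomorphically onto $TG\setminus W$, so $W$ is closed. Each fibre of $W$ lies in countably many hyperplanes, so $W$ has measure zero. The bound $|s|\ge\mu/2$ on $W$ follows from \eqref{eq:bounds}.

In the coordinates $(k,s)\in\Omega$, the closed loop is
\begin{equation}\label{eq:lift}
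\dot k=X(k)+s,\qquad \dot s=-\beta(1+|s|^2)s-\rho\frac{s}{|s|}+\delta .
\end{equation}
Consider \eqref{eq:lift} on all of $K\times\R^n$. Apart from $\delta$, the right side of the second equation is minus the subdifferential of a convex function. Its forward solution is therefore unique and depends $1$-Lipschitz continuously on $s(0)$. While $s\ne0$,
\[
\tfrac{d}{dt}|s|\le-\beta(|s|+|s|^3)-(\rho-\bar\delta)\le-2\beta|s|^2-(\rho-\bar\delta).
\]
Integration gives $s(t)=0$ for $t\ge t_r$. The first equation has no finite escape time, because $K_0$ is compact and the equation for $x$ is linear with bounded input.

It remains to show that $\Omega$ is forward invariant. Where $\varphi_z=0$, we have $|s-D_z|=|s|\neq0$ and $2\langle s,D_z\rangle=|D_z|^2$. Using \eqref{eq:bounds} and $2|s|(1+|s|)\le3(1+|s|^2)$,
\begin{align*}
\dot\varphi_z&=2\langle D_z-s,\dot D_z\rangle-2\langle\dot s,D_z\rangle\\
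&\ge-2L|s|(1+|s|)+\beta(1+|s|^2)|D_z|^2-2\bar\delta|D_z|\\
&\ge(1+|s|^2)|D_z|^2\Big(\beta-\frac{3L}{\mu^2}-\frac{2\bar\delta}{\mu}\Big)>0 .
\end{align*}
By continuity, $\dot\varphi_z>0$ on a neighborhood of $\{\varphi_z=0\}$ for all $|\delta|\le\bar\delta$. So no $\varphi_z$ can decrease to zero.
\end{proof}

\begin{rem}[The wall]
From a point of $W$, each nearest sheet gives a solution that leaves $W$ at once, by the last inequality. Other Filippov solutions starting on $W$ may remain there. Some such defect is unavoidable when $\Gamma$ is nontrivial: a continuous semiflow taking all of $TG$ into $H_X$ at time $t_r$ would make $\pi_1(H_X)\to\pi_1(TG)$ surjective. The obstruction due to $\pi_1(G)$ is thus moved out of the sliding stage to a set that is separated from $H_X$, and near which the reaching time stays bounded.
\end{rem}

\subsection{Tracking control}

\begin{thm}[Tracking controller]\label{thm:track}
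Let $H_X$ be stabilizing. Then $(e,0)$ is locally exponentially stable for \eqref{eq:sys}, \eqref{eq:law}, uniformly over disturbances with $|\delta|\le\bar\delta$. For each fixed signal $\delta(\cdot)$, the initial states outside $W$ that do not converge to $(e,0)$ form a null set, of Hausdorff codimension at least $\codim E$ in $TG$.
\end{thm}

\begin{proof}
In \eqref{eq:lift} we have $|s(t)|\le\exp(-\beta t)|s(0)|$, and $e$ is exponentially stable for $\dot k=X(k)$. This gives the first claim.

Fix $\delta(\cdot)$ and let $\Psi(k(0),s(0))=(k(t_r),s(0))$ along \eqref{eq:lift}. The map $\Psi$ is a bijection of $K\times\R^n$, inverted by integrating the equation for $k$ backwards. The inverse is locally Lipschitz, since $s(t)$ is Lipschitz in $s(0)$. After time $t_r$ the motion is the sliding dynamics. So the states in question form the set $\Phi\big(\Omega\cap\Psi^{-1}(E\times\R^n)\big)$. Locally Lipschitz maps between manifolds of equal dimension preserve null sets and do not increase Hausdorff dimension.
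\end{proof}

\section{Pose Tracking of a Rigid Body}\label{sec:pose}

We now write out the design on $SE(3)$. The error state is $(R,x,\omega,w)$, with $\dot R=R\omega^\wedge$ and $\dot x=w$. The universal cover is the manifold $\mathcal S^3\times\R^3$ of pairs $(q,x)$, where $q=(q_0,\vec q\,)$ and $R=I_3+2q_0\vec q^{\,\wedge}+2(\vec q^{\,\wedge})^2$. The nontrivial element $z\in\Gamma$ sends $q$ to $-q$.

Fix $\lambda>0$ and a nonzero $b\in\R^3$, and define $H$ by
\begin{equation}\label{eq:se3}
\omega=-\lambda\vec q,\qquad w=-\lambda x+\lambda(1-q_0)b .
\end{equation}
Here $D_z=2\lambda(\vec q,\,q_0b)$ never vanishes, so $H$ is a sliding group. On $H$, the quaternion and its sign are smooth functions of the physical state:
\[
\vec q=-\omega/\lambda,\qquad q_0=1-\frac{b^T(w+\lambda x)}{\lambda|b|^2}.
\]
By Theorem~\ref{thm:class}, $H$ is not a subgroup for any Lie group structure on $TSE(3)$, and no sliding group in $TSO(3)$ records the sign in this way.

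Of the two quaternions that represent $R$, the controller \eqref{eq:law} uses the one with
\[
\vec q^{\,T}\omega+q_0\,b^T\big(w+\lambda(x-b)\big)<0 .
\]
For $\lambda=|b|=1$, the bounds \eqref{eq:bounds} hold with $\mu=2$ and $L=1$. The gain conditions become $\rho>\bar\delta$ and $\beta>3/4+\bar\delta$.

The sliding dynamics satisfies $\dot q_0=\frac\lambda2(1-q_0^2)$. Hence $E=\{q_0=-1\}$ has codimension three, the optimal value in Theorem~\ref{thm:codim}. The only undesired equilibrium on $H$ is at the pose $(I_3,2b)$. A sliding motion that starts at a half-turn has $q_0(t)=\tanh(\lambda t/2)$.

For comparison, the attitude surface of \citet{gomez}, scaled to the same linearization, is $\omega=-\lambda q_0\vec q$. Every half-turn is an equilibrium of its attitude dynamics. Theorem~\ref{thm:codim} shows that no other sliding subgroup of $TSE(3)$ can lower the dimension of this exceptional set.

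The improvement has two costs. While sliding, the attitude error displaces the position by up to $2|b|$, and motions with $q_0<0$ complete the longer rotation. The target nevertheless remains Lyapunov stable in the physical state space, by Theorem~\ref{thm:track}, so small errors cause no unwinding.

\section{Conclusions}\label{sec:concl}

We classified the covering groups of a connected Lie group that are sliding surfaces of a fully actuated system, and those that are sliding subgroups. The only coverings excluded from the first class are $\mathcal S^3\to SO(3)$ and the nontrivial finite covers of the circle, while the second class requires a torsion-free kernel. Almost global stability imposes no further restriction on either. The subgroup property is therefore not needed for a sliding mode that rejects matched disturbances. On groups such as $SE(3)$, giving it up raises the best codimension of the nonconvergent sliding motions from one to three, at the price of a repelling wall in the reaching stage.

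\begin{thebibliography}{99}\small
\bibitem[Bhat and Bernstein(2000)]{bhat} Bhat, S.~P. and Bernstein, D.~S. (2000). A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. \emph{Systems Control Lett.} 39, 63--70.
\bibitem[Casta\~nos(2025)]{castanos} Casta\~nos, F. (2025). Sliding motions on systems with non-Euclidean state spaces: A differential-geometric perspective. arXiv:2504.19504.
\bibitem[Crassidis and Markley(1996)]{crassidis} Crassidis, J.~L. and Markley, F.~L. (1996). Sliding mode control using modified Rodrigues parameters. \emph{J. Guid. Control Dyn.} 19, 1381--1383.
\bibitem[Espindola and Tang(2023)]{et23} Espindola, E. and Tang, Y. (2023). Geometric sliding mode control of mechanical systems on Lie groups. arXiv:2305.19530.
\bibitem[Espindola and Tang(2025)]{et25} Espindola, E. and Tang, Y. (2025). Geometric control of mechanical systems with symmetries based on sliding modes. arXiv:2509.01985.
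\bibitem[G\'omez Cort\'es et~al.(2019)]{gomez} G\'omez Cort\'es, G.~C., Casta\~nos, F. and D\'avila, J. (2019). Sliding motions on $SO(3)$, sliding subgroups. arXiv:1905.05753.
\bibitem[Hansen(1978)]{hansen} Hansen, V.~L. (1978). Embedding finite covering spaces into trivial bundles. \emph{Math. Ann.} 236, 239--243.
\bibitem[Hatcher(2002)]{hatcher} Hatcher, A. (2002). \emph{Algebraic Topology}. Cambridge University Press.
\bibitem[Koditschek(1989)]{koditschek} Koditschek, D.~E. (1989). The application of total energy as a Lyapunov function for mechanical control systems. \emph{Contemp. Math.} 97, 131--157.
\bibitem[Kussaba et~al.(2017)]{kussaba} Kussaba, H.~T.~M., Figueredo, L.~F.~C., Ishihara, J.~Y. and Adorno, B.~V. (2017). Hybrid kinematic control for rigid body pose stabilization using dual quaternions. arXiv:1701.08031.
\bibitem[Lopez and Slotine(2020)]{lopez} Lopez, B.~T. and Slotine, J.-J.~E. (2020). Sliding on manifolds: Geometric attitude control with quaternions. arXiv:2011.03648.
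\bibitem[Mayhew et~al.(2011)]{mayhew11} Mayhew, C.~G., Sanfelice, R.~G. and Teel, A.~R. (2011). Quaternion-based hybrid control for robust global attitude tracking. \emph{IEEE Trans. Automat. Control} 56, 2555--2566.
\bibitem[Mayhew et~al.(2013)]{mayhew13} Mayhew, C.~G., Sanfelice, R.~G. and Teel, A.~R. (2013). On path-lifting mechanisms and unwinding in quaternion-based attitude control. \emph{IEEE Trans. Automat. Control} 58, 1179--1191.
\bibitem[Melikhov(2015)]{melikhov} Melikhov, S.~A. (2015). Transverse fundamental group and projected embeddings. arXiv:1505.00505.
\bibitem[Milnor(1976)]{milnor} Milnor, J. (1976). Curvatures of left invariant metrics on Lie groups. \emph{Adv. Math.} 21, 293--329.
\bibitem[Morse(1960)]{morse} Morse, M. (1960). The existence of polar non-degenerate functions on differentiable manifolds. \emph{Ann. of Math.} 71, 352--383.
\bibitem[Peixoto(1962)]{peixoto} Peixoto, M.~M. (1962). Structural stability on two-dimensional manifolds. \emph{Topology} 1, 101--120.
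\bibitem[Petersen(1990)]{petersen} Petersen, P. (1990). Fatness of covers. \emph{J. Reine Angew. Math.} 403, 154--165.
\bibitem[Polyakov(2012)]{polyakov} Polyakov, A. (2012). Nonlinear feedback design for fixed-time stabilization of linear control systems. \emph{IEEE Trans. Automat. Control} 57, 2106--2110.
\bibitem[Prevot(1980)]{prevot} Prevot, K.~J. (1980). Imbedding smooth involutions in trivial bundles. \emph{Pacific J. Math.} 89(1).
\bibitem[Smale(1962)]{smale} Smale, S. (1962). On the structure of manifolds. \emph{Amer. J. Math.} 84, 387--399.
\bibitem[Utkin(1977)]{utkin} Utkin, V.~I. (1977). Variable structure systems with sliding modes. \emph{IEEE Trans. Automat. Control} 22, 212--222.
\bibitem[Whitney(1944)]{whitney} Whitney, H. (1944). The self-intersections of a smooth $n$-manifold in $2n$-space. \emph{Ann. of Math.} 45, 220--246.
\end{thebibliography}

\appendix
\section{A general position lemma}\label{app}

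\begin{lem}[Existence of regular pairs]\label{lem:generic}
Let $V_0$ be a Morse function on $K_0$ whose only local minimum is $e$. There is a regular pair $(V,X_0)$ with $V$ arbitrarily $C^2$-close to $V_0$.
\end{lem}

\begin{proof}
Let $n_0=\dim K_0$. The case $n_0=0$ is trivial. Embed $K_0$ in a Euclidean space. Polynomials of degree at most three interpolate arbitrary values at up to four distinct points, and arbitrary first derivatives at two distinct points.

Put $V=V_0+P$ with $P$ such a polynomial. For $z\in\Gamma_0\setminus\{e\}$, the maps
\[
(a,t,P)\mapsto(1-t)\alpha(a)+t\alpha(za),\qquad (a,P)\mapsto\big(\alpha(a),\alpha(za)\big),
\]
with $t\in\R$, are submersions. By parametric transversality, for almost every $P$ the zeros of the first form a one-dimensional submanifold of $K_0\times\R$. For almost every $P$ the second has no zeros, since $2n_0>n_0$. Take a small $P$ with both properties, and move the minimum back to $e$ by a small left translation. This translation preserves the frame and commutes with $\Gamma_0$, so (i) and (ii) of Definition~\ref{def:regular} hold.

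By (i), the critical set has a compact neighborhood $U$ such that $\alpha(za)\ne\alpha(a)$ for all $a\in U$ and $z\ne e$. Let $\chi$ be a smooth function equal to zero near the critical set and to one outside $U$. Put $X_0=-\alpha+\chi Q$, where $Q$ is an $\R^{n_0}$-valued polynomial of degree at most three. For small $Q$, this is a descent field, and both points of every collision lie outside $U$.

Outside $U$, the parameter $Q$ varies the values of $X_0$ independently at up to four points. Parametric transversality therefore makes the zeros in (iii) nondegenerate for almost every small $Q$. Two different collisions in one orbit, whether or not they share a point, impose $2n_0$ independent equations on a point of $K_0$. For almost every small $Q$ these have no solution, which completes (iii).
\end{proof}

\end{document}
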